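# The Number of Steps in a Linear Transition of Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** One separable clustering can be turned into another by moving the sites along straight lines and keeping the assignment of items optimal. Borgwardt, Happach and Zirkelbach based a transition algorithm on this idea and asked how many steps it takes. For $n$ items and $k$ clusters, the known methods give $n^{O(k)}$.

We prove the bound $2^{O(k^3\log k)/\varepsilon}\,n^{2+\varepsilon}$ for every $\varepsilon\in(0,1]$, in any dimension. It holds for every parametric transportation problem with $n$ unit sources and $k$ sinks. We also show that an exponential dependence on $k$ is unavoidable: already in $\mathbb R^3$, no bound of the form $2^{o(k)}n^{O(1)}$ holds. Thus the number of steps is at most $n^{2+o(1)}$ for $k\le(\log n)^{1/4}$, and it can be superpolynomial as soon as $k/\log n\to\infty$.

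## 1 Introduction

A clustering $C=(C_1,\dots,C_k)$ partitions a data set $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ into $k$ clusters. Borgwardt et al. (2023) showed how to transform one separable clustering into another through simple exchanges of items, so that all intermediate clusterings are separable. We study the length of their transition. We first recall the setting, and then state our results and compare them with earlier work.

### 1.1 Separable Clusterings and Linear Transitions

We write $C(j)$ for the cluster that contains item $j$. The *shape* of $C$ is $(|C_1|,\dots,|C_k|)$. Given integer bounds $0\le\kappa_i^-\le\kappa_i^+\le n$, a clustering is *feasible* if $\kappa_i^-\le|C_i|\le\kappa_i^+$ for all $i$. Logarithms are binary, and $k\ge2$.

**Definition 1 (Radial Clustering).** A feasible clustering is *radial* for sites $s=(s_1,\dots,s_k)$ in $\mathbb R^d$ if it maximizes $\sum_j x_j^Ts_{C(j)}$ among all feasible clusterings.

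For $\kappa^-=\kappa^+$, these are the constrained least-squares assignments. Radial clusterings are separable: they are induced by power diagrams (Barnes et al. 1992, Aurenhammer et al. 1998).

The *clustering difference graph* $CDG(C,C')$ has node set $[k]$, and an arc from $C(j)$ to $C'(j)$ for each item $j$ on which the clusterings differ. They differ by a single *exchange* if these arcs form one path or one cycle. Adjacent vertices of the transportation polytope of feasible clusterings differ by a single exchange (Borgwardt et al. 2023, Proposition 3).

**Definition 2 (Linear Transition).** Let $C^s$ and $C^t$ be radial for $s$ and $t$. A *linear transition* with $m$ steps is a sequence $C^s=C^0,\dots,C^m=C^t$ with times $0=\lambda_0\le\dots\le\lambda_{m+1}=1$ such that

- consecutive clusterings differ by a single exchange, and
- $C^r$ is radial for $(1-\lambda)s+\lambda t$ whenever $\lambda\in[\lambda_r,\lambda_{r+1}]$.

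In the absence of ties, this sequence is unique. It is the output of the algorithm AlgoRadToRad of Borgwardt et al., the main part of their transition.

### 1.2 The Number of Steps

Borgwardt et al. (2023, Section 6) ask for a bound on the number of steps of AlgoRadToRad. Their experiments have few clusters and many items. Our first theorem addresses this regime, and it allows arbitrary real profits.

**Theorem 1.** *Let $c_{ij}(\lambda)$, for $i\in[k]$ and $j\in[n]$, be affine functions, and let $0<\varepsilon\le1$. The function*
$$\lambda\mapsto\max\Big\{\sum_j c_{C(j),j}(\lambda)\ :\ C\text{ feasible}\Big\}$$
*has at most $2^{O(k^3\log k)/\varepsilon}\,n^{2+\varepsilon}$ linear pieces, where the implied constant is absolute. Any two radial clusterings, in any dimension, are joined by a linear transition with at most this many steps.*

Our second theorem shows that few clusters can force very long transitions.

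**Theorem 2.** *The following instances exist, with $\kappa^-=\kappa^+$ and an absolute constant $c\ge1$.*

1. *For all integers $q,T\ge1$, there is an instance in $\mathbb R^3$ with $k\le2^{cq}T$ and $n\le2^{cqT}$ in which every linear transition has at least $2^{q^2T}-1$ steps.*
2. *For arbitrarily large $k$, there is an instance in $\mathbb R^2$ with $n=O(k)$ in which every linear transition has $k^{\Omega(\log k)}$ steps.*

Let $\ell(n,k)$ be the largest number of steps needed by a linear transition with at most $n$ items and at most $k$ clusters.

**Corollary 1.**

1. *If $k^3\log k=o(\log n)$, then $\ell(n,k)\le n^{2+o(1)}$.*
2. *If $k\le n$ and $k/\log n\to\infty$, then $\ell(n,k)\ge n^{\Omega(\log(k/\log n))}$.*
3. *If $\ell(n,k)\le f(k)\,n^a$ for all $n$ and $k$, then $f(k)\ge2^{\delta k}$ for all large $k$, where $\delta>0$ depends only on $a$.*

*Proof.* For the first claim, take $\varepsilon=\sqrt{k^3\log k/\log n}$. For the second, take $q=\lfloor\log(k/\log n)/c\rfloor$ and $T=\lfloor\log n/(cq)\rfloor$. For the third, take $q=\lceil ca\rceil+1$ and $T=\lfloor k/2^{cq}\rfloor$, which gives $f(k)\ge2^{qT-1}$. ∎

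The standard upper bound counts edge directions (Onn and Rothblum 2004, De Loera et al. 2009). Michini and Wang (2026) give a recent treatment for parametric programs, together with bounds that depend on the size of integer objectives. Here the edge directions are exchanges, which gives $(kn)^{O(k)}$. For linear programs over a cube with $k$ arbitrary real equations, the exponent does have to grow with $k$, as the zonotope sections of Rörig et al. (2009) show.

For two clusters of fixed sizes, the question is the planar $k$-set problem, and better bounds than ours are known. Dey (1998) proved $O(n^{4/3})$, and a 2026 preprint of Gu gives $O(n^{1+\varepsilon})$; see the account in Cao et al. (2026). The lower bound $ne^{\Omega(\sqrt{\log n})}$ of Tóth (2001) shows that the exponent in Theorem 1 cannot be lowered to $1$. These results concern one level in one arrangement of lines. With more clusters there are $\binom k2$ coupled arrangements, and the level in each of them varies.

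The closest lower bound is $N^{\Omega(\log N)}$ for parametric shortest paths on $N$ nodes (Carstensen 1983, Mulmuley and Shah 2001). Gajjar and Radhakrishnan (2019) extended it to planar graphs, and Theorem 2(2) is a geometric realization of their result. This bound forces only a quasi-polynomial factor $f(k)$. The networks of Zadeh (1973) take exponentially many steps, but their flow value, which corresponds to $n$, is just as large. In Theorem 2(1), the number of steps is exponential in $k$ and also exceeds any prescribed power of $n$.

### 1.3 Outline

Section 2 describes the strategy and the tools. Section 3 derives Theorem 1 from two propositions, which are proved in Sections 4 and 5. Section 6 proves Theorem 2, and Section 7 lists open questions.

## 2 The Strategy and Main Tools

For each pair of clusters, the gains from moving an item between them form an arrangement of $n$ lines. We first consider a period in which few of these lines cross. Well inside such a period, we construct a score that grows with the number of reassigned items and is nearly superadditive in time. It limits how much the clustering can oscillate. A count of orders of magnitude handles the rest of the period. We then apply both arguments at all resolutions, ignoring about $\Delta$ items at resolution $\Delta$.

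### 2.1 Gains, Thresholds and Blocks

It suffices to prove the first claim of Theorem 1 for a single shape. To see this, add a cluster $0$. For each $i\in[k]$, add $\kappa_i^+-\kappa_i^-$ dummy items with profit $0$ in clusters $i$ and $0$. Give all other new item–cluster pairs a very negative profit, and prescribe size $\kappa_i^+$ for cluster $i$. This preserves the value function on any given bounded interval. It uses $k+1$ clusters and at most $(k+1)n$ items. Thus we assume a single shape, so that every CDG decomposes into simple directed cycles of length at most $k$.

Let $\Lambda$ contain one time from the interior of each linear piece. We have to bound $|\Lambda|$. No clustering is optimal at two of these times, and this remains true under a small perturbation of the profits and times. We may therefore assume that all coefficients and times are algebraically independent. Then each $\lambda\in\Lambda$ has a unique optimal clustering $C^\lambda$, and these clusterings are distinct.

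The *gain line* of item $j$ for the pair $(i,l)$ is $g_j^{il}=c_{lj}-c_{ij}$. By linear programming duality, there are numbers $\gamma_i^\lambda$ such that $C^\lambda(j)$ maximizes $c_{ij}(\lambda)-\gamma_i^\lambda$ over $i$. Let $\rho_j^\lambda(i)\ge0$ be the amount by which cluster $i$ falls short of this maximum. With the *thresholds* $\tau_{il}^\lambda=\gamma_l^\lambda-\gamma_i^\lambda$, we have
$$g_j^{il}(\lambda)-\tau_{il}^\lambda=\rho_j^\lambda(i)-\rho_j^\lambda(l).\tag{1}$$
In particular, $g_j^{il}(\lambda)\le\tau_{il}^\lambda$ for items in $C_i^\lambda$, and $g_j^{il}(\lambda)\ge\tau_{il}^\lambda$ for items in $C_l^\lambda$. Thresholds sum to zero along every cycle.

Let $\operatorname{dist}(\lambda,\mu)$ be the number of items on which $C^\lambda$ and $C^\mu$ differ. A *block* is a set of consecutive elements of $\Lambda$. Its *diameter* always refers to this distance. Let $N(x)$ be the least number of blocks of diameter at most $x$ that partition $\Lambda$.

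### 2.2 Windows and Rails

A *crossing* is a time at which two gain lines for the same pair of clusters meet. There are at most $k^2n^2$ crossings. By genericity, each one determines its two items and its two clusters.

**Definition 3 (Window, Narrow Block).** Let $\Delta\ge1$ be an integer. A *$\Delta$-window* is a bounded open interval $J=(\alpha,\beta)$ that contains at most $\Delta^2$ crossings and whose ends are not crossings. A block $B\subset J$ is *narrow* if
$$\max B-\min B\le\frac R{11k},\qquad\text{where } R=\min\{\min B-\alpha,\ \beta-\max B\}.$$

At most $k^2n^2/\Delta^2$ cuts divide $\Lambda$ into blocks that each lie in a $\Delta$-window. Sub-blocks of narrow blocks are narrow.

Call a gain line *tame* in $J$ if it takes part in at most $\Delta$ crossings there. For each pair of clusters, fewer than $2\Delta$ lines are not tame. The rank of a tame line, within any set of lines for the same pair, varies by at most $\Delta$ over $J$.

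The following lemma is a simple form of the approximation of levels in arrangements; compare Edelsbrunner and Welzl (1986).

**Lemma 1.** *Let $J$ be a $\Delta$-window, $M$ a set of items, and $i\ne l$. Among the lines $g_j^{il}$ with $j\in M$, one can choose at most $|M|/\Delta$ lines, called rails, that are disjoint over $J$ and cut $J\times\mathbb R$ into closed strips, each met by at most $13\Delta$ of the lines $g_j^{il}$ with $j\in M$.*

*Proof.* Rank the lines from the bottom at time $\alpha$. For each integer $a\ge1$ with $5a\Delta\le|M|$, choose as rail $a$ a tame line with rank in $(5a\Delta-2\Delta,\,5a\Delta]$. Its rank stays in $(5a\Delta-3\Delta,\,5a\Delta+\Delta]$, so the rails do not cross.

A tame line that meets the strip between rails $a$ and $a+1$ has initial rank in $(5a\Delta-4\Delta,\,5a\Delta+7\Delta]$. This also holds for the two outer strips. So each strip is met by at most $11\Delta$ tame lines and fewer than $2\Delta$ others. ∎

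### 2.3 Orders of Magnitude

We also use a variant of a lemma of Goemans on geometrically decreasing sums; see Radzik (1998).

**Lemma 2.** *Let $a_1,\dots,a_m$ be real numbers, and let $S$ range over the nonzero sums of at most $k$ of them. The values $\log|S|$ can be covered by $O(m\log k)$ intervals of length $1$.*

*Proof.* Let $S_1$ be a sum of largest absolute value. As long as possible, let $S_{r+1}$ be a nonzero sum of largest absolute value subject to $|S_{r+1}|\le|S_r|/2$. If this produces $p$ sums, then $p$ intervals suffice.

The $2^p$ subset sums of $S_1,\dots,S_p$ are distinct. Each is a sum of at most $kp$ of the $a_i$, with repetition. Hence $2^p\le\binom{kp+m}m\le(e(kp/m+1))^m$, which gives $p=O(m\log k)$. ∎

## 3 The Overall Bound

The next two propositions hold for suitable integers
$$K_0=2^{O(k^2\log k)},\qquad K=2^{O(k^3\log k)},\qquad 13k^3\le K_0\le K,$$
and for all $D,E\ge1$.

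**Proposition 1.** *A narrow block of diameter at most $D\Delta$ in a $\Delta$-window splits into at most $KD^{7/4}$ blocks of diameter at most $K_0\Delta$.*

**Proposition 2.** *Let $B$ be a block of diameter at most $E\Delta$ in a $\Delta$-window.*

1. *At most $4k^2E\Delta$ items change their cluster during $B$.*
2. *The block $B$ splits into at most $KE^2$ blocks, each of which is narrow or has diameter at most $13k^3\Delta$.*

*Proof of Theorem 1.* Take an optimal partition of $\Lambda$ into blocks of diameter at most $E\Delta$. Cut it into blocks that lie in $\Delta$-windows, and apply Proposition 2(2). Then add the cuts of an optimal partition for diameter $D\Delta$, and apply Proposition 1 to the narrow blocks. This gives
$$N(K_0\Delta)\le KD^{7/4}\Big(N(D\Delta)+KE^2\Big(N(E\Delta)+\frac{k^2n^2}{\Delta^2}\Big)\Big).\tag{2}$$

For an integer $r\ge0$, put $N_r=N(K_0K^r)$ and $x=n/K^r$. Let $b=\lceil41/\varepsilon\rceil$. We use (2) with $\Delta=K^r$, $D=K^{20}$ and $E=K^{b+1}$. Since $N$ is nonincreasing and $K_0\le K$,
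$$N_r\le K^{36}N_{r+19}+K^{39+2b}\,(N_{r+b}+Kx^2).$$

We claim that $N_r\le1+Ax^{2+\varepsilon}$, where $A=6K^{40+2b}$. If $x\le1$, then $N_r=1$. Otherwise, downward induction on $r$ gives
$$N_r\le3K^{40+2b}x^2+Ax^{2+\varepsilon}\big(K^{-2}+K^{39-\varepsilon b}\big)\le Ax^{2+\varepsilon},$$
because the bracket is at most $2K^{-2}\le1/2$. In particular, $N(K_0)\le1+An^{2+\varepsilon}$.

With at most $k^2n^2$ further cuts, each of these $N(K_0)$ blocks lies in a $1$-window. By Proposition 2(1), at most $m=4k^2K_0$ items move within a resulting block. Consider two consecutive times in it, and a cycle of their CDG. The total gain of this cycle is negative at the first time and positive at the second. An affine function changes sign at most once, and the $m$ items form fewer than $(km+1)^k$ possible cycles. So the block has at most $(km+1)^k=2^{O(k^3\log k)}$ elements. This proves the bound on $|\Lambda|$.

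For the claim on transitions, take $c_{ij}(\lambda)=x_j^T((1-\lambda)s_i+\lambda t_i)$. Add $\eta>0$ to the profits used by $C^s$ at time $0$, and to those used by $C^t$ at time $1$. Apply a much smaller generic perturbation, and interpolate linearly. The optimal vertices now form an edge walk from $C^s$ to $C^t$, and the first claim bounds its length. Let $\eta\to0$ along a sequence for which the walk is fixed and its breakpoints converge. The limit is a linear transition for the original sites. ∎

## 4 A Subquadratic Bound for Narrow Blocks

For a skew-symmetric $k\times k$ matrix $u$, define the *score*
$$\omega_u(\mu,\nu)=\sum_j u_{C^\mu(j),\,C^\nu(j)}.$$
For a cycle $Q$, let $u(Q)$ be the sum of the entries along its arcs. Scores are not additive in time, since an item may pass through a third cluster. The next lemma controls this error.

**Lemma 3.** *There is a set $\mathcal U$ of $2^{O(k^3\log k)}$ skew-symmetric integer matrices, with entries bounded in absolute value by an integer $U=2^{O(k^2\log k)}$, that has the following property. Let $B$ be a narrow block in a $\Delta$-window, and put $H=50k^3U\Delta$. For each $\lambda\in B$ there is $u\in\mathcal U$ such that the following hold for all $\mu\le\lambda\le\nu$ in $B$:*
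$$\omega_u(\mu,\lambda)\ge\frac{\operatorname{dist}(\mu,\lambda)}k-H,\qquad\omega_u(\lambda,\nu)\ge\frac{\operatorname{dist}(\lambda,\nu)}k-H,\tag{3}$$
$$\omega_u(\mu,\nu)\ge\tfrac45\big(\omega_u(\mu,\lambda)+\omega_u(\lambda,\nu)\big)-H.\tag{4}$$

*Proof.* Write $\rho_j=\rho_j^\lambda$. We first construct a real matrix $w$, and then round it.

*The matrix $w$.* For each $i<l$, apply Lemma 1 to the set of all items, and take a strip that contains the point $(\lambda,\tau_{il}^\lambda)$. Some line through this point stays in the strip over the whole window. Indeed, one can take a convex combination of its two rails, a translate of its only rail, or any line if there are no rails. Let $w_{il}$ be the slope of this line. Set $w_{li}=-w_{il}$ and $w_{ii}=0$.

Call an item *bad* if, for some $i<l$, its gain line meets the chosen strip. There are at most $7k^2\Delta$ bad items. For every other item, the gain line misses the chosen line over $(\lambda-R,\lambda+R)$. By (1), such an item $j$ satisfies
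$$\big|\operatorname{slope}(g_j^{il})-w_{il}\big|\le|\rho_j(i)-\rho_j(l)|/R\qquad\text{for all }i,l.\tag{5}$$

*Cycles.* Decompose $CDG(C^\mu,C^\lambda)$ and $CDG(C^\lambda,C^\nu)$ into simple cycles. Call a cycle *good* if it contains no bad item. For a cycle $Q$, let $G_Q$ be the sum of its gain lines. Each arc of $Q$, with item $j$, has $C^\lambda(j)$ as one end. Let $\rho(Q)$ be the sum of the values $\rho_j$ at the other ends.

The optima are unique, and thresholds cancel along $Q$. So in the first and second graph, respectively,
$$G_Q(\mu)<0<G_Q(\lambda)=\rho(Q)\qquad\text{and}\qquad-\rho(Q)=G_Q(\lambda)<0<G_Q(\nu).$$
Since $B$ is narrow, the slope of $G_Q$ is at least $11k\rho(Q)/R$ in both cases. If $Q$ is good, then (5) gives
$$w(Q)\ge10k\rho(Q)/R>0.\tag{6}$$

*Items that move twice.* Suppose that item $j$ is in clusters $i,l,m$ at times $\mu,\lambda,\nu$, and that its two moves lie on good cycles $Q$ and $Q'$. We have $g_j^{il}+g_j^{lm}=g_j^{im}$ and $\rho_j(l)=0$. By (5) and (6),
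$$w_{il}+w_{lm}-w_{im}\le\frac{2(\rho_j(i)+\rho_j(m))}R\le\frac{w(Q)+w(Q')}{5k}.\tag{7}$$

*Rounding.* As in Frank and Tardos (1987), we replace $w$ by a small integer matrix that preserves the relevant signs. Consider the linear forms
$$w(Q)\qquad\text{and}\qquad w(Q)+w(Q')-5k(w_{il}+w_{lm}-w_{im}),$$
for all simple directed cycles $Q,Q'$ on $[k]$ and all $i,l,m$. These are $k^{O(k)}$ forms in fewer than $k^2$ variables, with integer coefficients of size $O(k)$. They have $2^{O(k^3\log k)}$ sign vectors. By Cramer's rule, each sign vector is attained by an integer matrix with entries of size $2^{O(k^2\log k)}$.

Let $\mathcal U$ contain one such matrix for each sign vector, and let $u$ be the one for $w$. It does not depend on $\mu$ or $\nu$. It satisfies (7), and $u(Q)\ge1$ for all good cycles.

*Summation.* In each of the two graphs, at most $b=7k^3\Delta$ items lie on cycles that are not good. Let $S$ and $S'$ be the sums of $u(Q)$ over the good cycles of the two graphs. Then $S\ge(\operatorname{dist}(\mu,\lambda)-b)/k$ and $|\omega_u(\mu,\lambda)-S|\le Ub$. The same holds for $S'$, which proves (3).

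Item $j$ contributes $u_{il}+u_{lm}-u_{im}$ to $\omega_u(\mu,\lambda)+\omega_u(\lambda,\nu)-\omega_u(\mu,\nu)$. This is zero unless the item moves twice. Items on a cycle that is not good contribute at most $6Ub$ in total. A cycle has at most $k$ items, so by (7) the other items contribute at most $(S+S')/5$. The total is at most
$$\tfrac15\big(\omega_u(\mu,\lambda)+\omega_u(\lambda,\nu)\big)+7Ub.$$
Since $7Ub\le H$, this proves (4). ∎

*Proof of Proposition 1.* Let $\lambda_1=\min B$. Let $\lambda_{r+1}$ be the first time in $B$ after $\lambda_r$ whose distance from $\lambda_r$ exceeds $20k^2UH$. Cutting just before these times gives blocks of diameter at most $40k^2UH=K_0\Delta$, where $K_0=2000k^5U^2$. It remains to count the selected times.

For $r'\ge r+2$, apply (3) and (4) with the matrix $u$ of $\lambda_{r+1}$. This gives
$$U\operatorname{dist}(\lambda_r,\lambda_{r'})\ge\omega_u(\lambda_r,\lambda_{r'})\ge\tfrac45(20kUH-2H)-H\ge11kUH.$$
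Hence any two selected times have distance at least $11kH$.

Now let $\mu_0<\dots<\mu_m$ be the selected times that have a given matrix $u$. By (3), $\omega_u(\mu_a,\mu_b)\ge10H$ for all $a<b$. So (4) yields
$$\omega_u(\mu_a,\mu_c)\ge\tfrac34\big(\omega_u(\mu_a,\mu_b)+\omega_u(\mu_b,\mu_c)\big)\qquad\text{for }a<b<c.$$
By induction, $\omega_u(\mu_a,\mu_{a+2^p})\ge(3/2)^p\cdot10H$. All scores in $B$ are at most $UD\Delta\le DH$. Thus $2^p\le m$ implies $(3/2)^p\le D$, and
$$m+1\le2D^{1/\log(3/2)}\le2D^{7/4}.$$
The proposition follows for any $K\ge2|\mathcal U|$. ∎

## 5 A Reduction to Narrow Blocks

Narrow blocks become short near the ends of a window. We show that only few of them are needed, because substantial changes occur at only few orders of magnitude.

*Proof of Proposition 2.* Let $J=(\alpha,\beta)$ be the window, and let $\lambda_0=\min B$. Suppose that item $j$ lies in $C_i^{\lambda_0}$, and in $C_l^\mu$ for some $\mu\in B$ and $l\ne i$. Every item $j'$ of $C_i^{\lambda_0}$ with $g_{j'}^{il}(\mu)>g_j^{il}(\mu)\ge\tau_{il}^\mu$ is also outside cluster $i$ at time $\mu$.

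So at time $\mu$, the line $g_j^{il}$ is among the highest $E\Delta$ lines of the items in $C_i^{\lambda_0}$. Either it is not tame, or it is among the highest $(E+1)\Delta$ of these lines at time $\lambda_0$. The set $M$ of items that move during $B$ therefore satisfies $|M|\le k^2(E+3)\Delta\le4k^2E\Delta$. This is the first claim.

Apply Lemma 1 to $M$ for each ordered pair of clusters. This gives at most $4k^4E$ rails in total. We show the following statement.

(∗) *If $\lambda<\mu$ lie in $B$ and $\operatorname{dist}(\lambda,\mu)>13k^3\Delta$, then some sum $S$ of at most $k$ rails satisfies $S(\lambda)<0<S(\mu)$.*

Call $(i,l)$ *heavy* if $CDG(C^\lambda,C^\mu)$ has more than $13\Delta$ arcs from $i$ to $l$. A cycle decomposition has more than $13k^2\Delta$ cycles, so one of them uses only heavy pairs.

Every heavy pair has a rail $p$ with $p(\lambda)<\tau_{il}^\lambda$ and $p(\mu)>\tau_{il}^\mu$. Suppose not. Let $p$ be the highest rail with $p(\lambda)<\tau_{il}^\lambda$, and let $p'$ be the next rail, where missing rails are read as $-\infty$ and $+\infty$. Every item $j$ that moves from $i$ to $l$ then satisfies
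$$g_j^{il}(\lambda)\le\tau_{il}^\lambda\le p'(\lambda),\qquad g_j^{il}(\mu)\ge\tau_{il}^\mu\ge p(\mu).$$
So its line meets the strip between $p$ and $p'$. By Lemma 1, there are at most $13\Delta$ such items, a contradiction. Adding these rails along the cycle of heavy pairs proves (∗).

For $x\in J$, put $\theta(x)=\log\frac{x-\alpha}{\beta-x}$. The zero $x$ of a sum $S$ as in (∗) satisfies
$$\theta(x)=\log|S(\alpha)|-\log|S(\beta)|.$$
Apply Lemma 2 to the values of the rails at $\alpha$, and again at $\beta$. It follows that the $\theta$-values of all these zeros lie in $k^{O(1)}E^2$ intervals of length $2$.

Divide the $\theta$-axis into half-open cells of length $\zeta=1/(11k)$. Mark the $k^{O(1)}E^2$ cells that contain such a value, and cut $B$ at their ends. By (∗), a block outside the marked cells has diameter at most $13k^3\Delta$.

If $x<x'$ have their $\theta$-values in one cell, then $\frac{x'-\alpha}{x-\alpha}$ and $\frac{\beta-x}{\beta-x'}$ are both at most $2^\zeta\le1+\zeta$. Hence $x'-x\le\zeta\min\{x-\alpha,\beta-x'\}$. So the blocks in marked cells are narrow. ∎

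## 6 Long Transitions with Few Clusters

We construct a parametric flow problem whose optimum computes the digits of $\lambda$. Each stage finds $q$ more digits and passes them to all later stages. Nodes will become clusters, and units of capacity will become items. The notation of this section is independent of Sections 2–5.

### 6.1 Computing a Digit

Let $L\ge2$ be an integer, and let $r_m(\mu)$ be the $m$-th digit of $\mu\in(0,1)$ in base $L$. The next lemma adapts the recursion of Carstensen (1983) and Mulmuley and Shah (2001).

**Lemma 4.** *Let $\Gamma\subset(0,1)$ be a finite set that contains no multiple of $L^{-q}$. There are acyclic digraphs $G_1,\dots,G_q$, with at most $25^qL^2$ arcs in total, that have the following properties.*

1. *Each $G_m$ has a source, and $L$ sinks called outputs $0,\dots,L-1$.*
2. *Each arc $e$ has a cost $a_e-b_e\mu$ with $b_e\ge0$.*
3. *For $\mu\in\Gamma$, every cheapest path in $G_m$ from the source to the set of outputs ends at output $r_m(\mu)$.*

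*Proof.* A *program* acts on an integer register $z$ in a fixed sequence of rounds. Each round is designated to add, or to subtract, a freely chosen $r\in\{0,\dots,L-1\}$. Its cost depends arbitrarily on $z$ and $r$, and affinely on $\mu$.

We claim that for every $m\le q$ and every $W$, there is a program with $5^{m-1}$ rounds that has the following property. For all $\mu\in\Gamma$ and all initial values $|z|\le W$, every cheapest run adds $r_m(\mu)$ to the register, at a cost that is independent of $z$. Reflecting the register then gives a program that subtracts $r_m(\mu)$.

Assume the claim for all $i<m$, with $W+5^mL$ in place of $W$. An *$(i,\alpha)$-probe* runs the program that adds $r_i(\mu)$ and then the program that subtracts it, with their costs multiplied by a large factor. It also charges $\alpha(z'^2-z^2)/2$, where $z$ and $z'$ are the register values before and after the first program. This charge can be included in the costs of the adjacent rounds. If both runs are cheapest, the probe restores the register. Its cost is then $\alpha r_i(\mu)z$ plus a term independent of $z$.

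The program for $m$ has three parts:

1. an $(i,-L^{-i})$-probe for each $i<m$;
2. one round that adds $r$ at cost $L^{-m}r(r+1)/2-r\mu$;
3. an $(i,L^{-i})$-probe for each $i<m$.

It has $1+4\sum_{i<m}5^{i-1}=5^{m-1}$ rounds. The minimum cost of each subprogram is independent of its initial value, and only finitely many runs and parameters occur. So if the factor is large enough, every cheapest run is cheapest in each subprogram. Up to a term independent of $z$ and $r$, its cost is then
$$L^{-m}\frac{r(r+1)}2-r\Big(\mu-\sum_{i<m}r_i(\mu)L^{-i}\Big).$$
The bracket lies strictly between $r_m(\mu)L^{-m}$ and $(r_m(\mu)+1)L^{-m}$. Hence $r=r_m(\mu)$ is the unique minimizer, which proves the claim.

Let $G_m$ be the layered graph of all runs that start at $z=0$. Its outputs are the final values $0,\dots,L-1$, and it has at most $2\cdot25^{m-1}L^2$ arcs. All paths to outputs have the same number of arcs. So we may subtract a large multiple of $\mu$ from every arc cost to obtain $b_e\ge0$. ∎

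### 6.2 Combining the Stages

**Lemma 5.** *For all $q,T\ge1$, there is a feasible minimum-cost flow problem with integer capacities and supplies, costs affine in $\lambda$, at most $2^{O(q)}T$ nodes, and total capacity $2^{O(qT)}$. It has $2^{q^2T}$ times in $(0,1)$ whose sets of optimal integer flows are pairwise disjoint.*

*Proof.* Let $L=2^q$. We use the times $\lambda=(z+\frac12)L^{-qT}$ for integers $0\le z<L^{qT}$. For $v\in[T]$, let $\mu_v$ be the fractional part of $L^{q(v-1)}\lambda$, and put $r_{v,m}=r_m(\mu_v)$ for $m\in[q]$. These digits determine $\lambda$. Apply Lemma 4 to the set $\Gamma$ of all possible values $\mu_v$, and let $E\le100^q$ be the total number of arcs.

Collect the $m$-th digits of the stages before $v$ in the integer
$$y_{v,m}=\sum_{u<v}r_{u,m}L^{v-1-u}.$$
For any $y=\sum_{u<v}r_uL^{v-1-u}$ with digits $r_u\in\{0,\dots,L-1\}$, define $\varphi_{v,m}(y)=\sum_{u<v}r_uL^{q(v-u)-m}$. The function $\varphi_{v,m}$ is increasing, and
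$$\mu_v=L^{q(v-1)}\lambda-\sum_{m=1}^q\varphi_{v,m}(y_{v,m}).\tag{8}$$
Finally, define $D_T,\dots,D_1$ by
$$D_u=1+E(L-1)\sum_{v>u}L^{v-1-u}D_v.$$

*The network.*

1. Stage $v$ contains a copy $G_{v,m}$ of each $G_m$. The source of each copy has supply $D_v$.
2. Each arc $e$ of stage $v$ is replaced by a chain of links $0,\dots,q$. Link $0$ is one arc of capacity $D_v$ and cost $a_e-b_eL^{q(v-1)}\lambda$. Link $m\ge1$ consists of parallel arcs $y=0,\dots,L^{v-1}-1$, each of capacity $D_v$ and cost $b_e\varphi_{v,m}(y)$.
3. For each chain of stage $v$ and each $m\ge1$, a demand of $(L^{v-1}-1)D_v$ is added at the head of link $m$. For each $u<v$, output $r$ of $G_{u,m}$ has two arcs to this link: one of capacity $rL^{v-1-u}D_v$ to its tail, and one of capacity $(L-1-r)L^{v-1-u}D_v$ to its head.
4. Every output has an arc of capacity $1$ to a common sink with demand $qT$.

The arcs in 3 and 4 have cost zero. The total capacity leaving any output of stage $u$ is exactly $D_u$.

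*Optimal flows.* Fix one of our times $\lambda$. Call stage $v$ of a flow *correct* if, for every $m$, the arcs leaving output $r_{v,m}$ of $G_{v,m}$ are saturated and the arcs leaving its other outputs are empty.

Suppose that all stages before $v$ are correct. Then each link $m\ge1$ of stage $v$ receives $y_{v,m}D_v$ units at its tail, and the same demand remains at its head. So if link $0$ of the chain for $e$ carries $f_e\in[0,D_v]$, then link $m$ carries $f_e+y_{v,m}D_v$. In each copy, the values $f_e$ form a flow of value $D_v$ from the source to the outputs.

A cheapest routing through link $m$ fills the arcs $y<y_{v,m}$ and sends $f_e$ along arc $y_{v,m}$. By (8), the least cost of stage $v$ for given values $f_e$ is
$$\sum_ef_e\,(a_e-b_e\mu_v)$$
plus a term that depends only on $\lambda$. This is minimized by sending all $D_v$ units of each copy along a cheapest path. By Lemma 4, every minimizer makes stage $v$ correct.

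Routing each stage in this way gives a feasible integer flow. By induction on $v$, this flow lexicographically minimizes the vector of stage costs, and every lexicographic minimizer is correct in all stages. Now multiply the costs of stage $v$ by $\eta^v$ for a small $\eta>0$. There are finitely many times and integer flows, so every optimal integer flow is then a lexicographic minimizer. It therefore determines all digits $r_{v,m}$, and hence $\lambda$.

*Size.* There are $O(qET)=2^{O(q)}T$ nodes. We have $D_T=1$ and
$$D_u-1=E(L-1)D_{u+1}+L(D_{u+1}-1),$$
so $D_u\le(2EL)^{T-u}$. The arcs of stage $v$, including those that leave its outputs, have total capacity at most $3qEL^vD_v\le3qE(2EL)^T$. The sum over all stages is $2^{O(qT)}$. ∎

### 6.3 From Flows to Clusterings

**Lemma 6.** *Consider a feasible flow problem on nodes $[k]$ with integer capacities and supplies, and with costs affine in $\lambda$. Suppose that $m$ times in $[0,1]$ have pairwise disjoint sets of optimal integer flows. Let $\sigma_i(\lambda)\in\mathbb R^d$ and $\gamma_i(\lambda)\in\mathbb R$ be affine functions with the following properties.*

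1. *Whenever $(a,b)$ is an arc or $a=b$, there is a point $p_{ab}$ such that, for all $\lambda\in[0,1]$, the maximizers of $i\mapsto p_{ab}^T\sigma_i(\lambda)-\gamma_i(\lambda)$ are exactly $a$ and $b$.*
2. *For every arc $(a,b)$, the values of $\sigma_b-\sigma_a$ at $0$ and $1$ are linearly independent.*

*Then there are a set of distinct items in $\mathbb R^d$ and a shape such that every linear transition from sites $\sigma(0)$ to sites $\sigma(1)$ has at least $m-1$ steps. The number of items is $k$ plus the total capacity.*

*Proof.* Split all arcs into arcs of capacity $1$. For each such arc $e=(a,b)$, property 2 gives a vector $\xi_e$ such that $\xi_e^T(\sigma_a(\lambda)-\sigma_b(\lambda))$ equals the cost of $e$ for all $\lambda$. Create an item at $p_{ab}+\eta\xi_e$, for a small $\eta>0$. Also create an item at $p_{aa}$ for each node $a$. Let the size of cluster $a$ be $1$, plus the number of arcs leaving $a$, minus the net supply of $a$.

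A feasible integer flow gives a clustering of this shape. The item of $e=(a,b)$ goes to $b$ if $e$ is used, and to $a$ otherwise. The item $p_{aa}$ goes to $a$. Conversely, every clustering of this shape that uses only such placements comes from a feasible flow.

Subtracting the terms $\gamma_i$ changes the objective by the same amount for all clusterings of the given shape. So by property 1, if $\eta$ is small, every optimal clustering uses only the placements above. Its value is then a term that depends only on $\lambda$, minus $\eta$ times the cost of the flow.

Hence the sets of optimal clusterings at the $m$ times are disjoint. They remain disjoint under a small perturbation that makes the items distinct. Every linear transition contains a member of each set. ∎

*Proof of Theorem 2.* For the first claim, take the network of Lemma 5, and put
$$\sigma_i(\lambda)=(i,i^2,i^3)+\tfrac\lambda8(1,2i,3i^2),\qquad\gamma_i(\lambda)=i^4+\tfrac\lambda2i^3.$$
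Given $a,b\in[k]$, let $p_{ab}$ consist of the coefficients of $y,y^2,y^3$ in $P(y)=-(y-a)^2(y-b)^2$. Then
$$p_{ab}^T\sigma_i(\lambda)-\gamma_i(\lambda)-a^2b^2=P(i)+\tfrac\lambda8P'(i).$$
This vanishes for $i\in\{a,b\}$. For every other integer $i$, we have $P(i)<0$ and $|P'(i)|\le4|P(i)|$, so it is negative. This gives property 1.

For $a\neq b$, the constant part of $\sigma_b-\sigma_a$ has nonzero first coordinate. Its linear part is nonzero and has first coordinate zero. This gives property 2, and Lemma 6 applies.

For the second claim, we use two known results. There are planar acyclic digraphs on $N$ nodes, with affine arc costs, in which the cost of a shortest path between two given nodes has $N^{\Omega(\log N)}$ linear pieces (Gajjar and Radhakrishnan 2019, Theorem 1). Every planar graph on $N$ nodes is a minor of a square grid of side $O(N)$ (Robertson et al. 1994).

Rescale $\lambda$ so that all breakpoints lie in $(0,1)$. Add potentials along a topological order to make all costs positive on $[0,1]$. Realize the graph as a grid minor, with arcs of cost zero in both directions inside each branch set. With unit capacities and a unit supply, this is a flow problem on $k=O(N^2)$ grid nodes that has the same breakpoints.

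For a grid node $z\in\mathbb Z^2$, put
$$\sigma_z(\lambda)=A_\lambda z,\qquad\gamma_z(\lambda)=\tfrac12z^TA_\lambda z,\qquad A_\lambda=\begin{pmatrix}1&\lambda/2\\\lambda/2&1\end{pmatrix}.$$
Maximizing $p^T\sigma_z-\gamma_z$ is the same as minimizing $(p-z)^TA_\lambda(p-z)$. The eigenvalues of $A_\lambda$ are at least $1/2$.

Let $p_{ab}=(a+b)/2$. For adjacent $a$ and $b$, the quadratic form equals $1/4$ at $z\in\{a,b\}$ and is at least $5/8$ at all other nodes. For $a=b$, it vanishes only at $z=a$. This gives property 1. Property 2 holds because $b-a$ is a signed coordinate vector. Lemma 6 completes the proof. ∎

## 7 Conclusion

For a fixed number of clusters, a linear transition needs at most $n^{2+o(1)}$ steps. Any bound with a fixed exponent of $n$ must depend exponentially on the number of clusters. Three questions remain.

First, we have not shown that the exponent $2$ is optimal. For two clusters it is not, and the experiments of Borgwardt et al. (2023) show roughly linear growth on random data. Does $O(n^{1+\varepsilon})$ hold for every fixed $k$?

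Second, the necessary factor lies between $2^{\Omega(k)}$ and $2^{O(k^3\log k)}$. The upper bound is far too large to predict practical running times. A factor $2^{O(k)}$ would show that the worst case is polynomial exactly when $k=O(\log n)$.

Third, our exponential lower bound uses three dimensions, while the planar one is only quasi-polynomial. It would be interesting to know whether planar data, as in land consolidation, allow a smaller dependence on $k$.
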